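# STRONG CONVERGENCE OF FINITE ELEMENT DESIGNS FOR OPTIMUM SHEETS IN CONTACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite element approximations of the stiffest variable thickness sheet in unilateral contact. The domain is a polygon, the boundary data are piecewise smooth, and each contact side lies between two traction sides. The lower thickness bound and the multiplier of the volume constraint are positive. Designs are piecewise constant, and the displacement mesh is suitably graded at the vertices.

We prove that the discrete optimal designs converge strongly in every $L^p$, $p<\infty$, whenever the optimal design is unique, and that it is unique whenever the initial gap is nonnegative. Neither smoothness nor biaxiality of the optimal stress is assumed. The discretization must pass a patch test, which holds for designs on barycentric dual cells, or else carry a mesh-scale penalty on thickness jumps.

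An example shows that the inf-sup condition for Stokes flow cannot replace the patch test, even when the optimal design is unique and affine.

Key words: optimum sheet; unilateral contact; checkerboards; strong convergence; patch test; renormalization

## 1 INTRODUCTION

This paper concerns the convergence in norm of computed optimal thickness distributions as the mesh is refined. The question belongs both to structural optimization and to the theory of mixed finite elements, and we begin with its background.

### 1.1 Optimum sheets and checkerboards

The variable thickness sheet of Rossow and Taylor[1] is the basic convex model of topology optimization. Existence of solutions goes back to Céa and Malanowski[2], and was extended to unilateral contact by Petersson[3]. Petersson and Haslinger[4] proved that finite element designs converge weakly\* along subsequences.

Weak\* convergence permits checkerboards, and Petersson and Patriksson[5] met them in nearly all their computations. In Appendix A of that paper they asked for two things: a finite element theory giving strong convergence of the designs, and an understanding of when the optimal design fails to be unique. The second question is still raised in computational work[6].

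Díaz and Sigmund[7] traced checkerboards to the artificial stiffness of low-order elements. Jog and Haber[8] proposed a patch test modelled on the inf-sup (LBB) theory of Stokes flow[9]. Honeycomb meshes have been observed to suppress the patterns[10].

### 1.2 Convergence results

The closest earlier result is due to Petersson[11]. For nine-node displacements and piecewise constant thickness, he proved uniqueness and $L^p$ convergence under the assumption that the optimal stress is regular and biaxial. He also showed by an example that strong convergence cannot be expected in general. His hypotheses concern the unknown solution, and biaxiality already fails for a bar in tension.

Strong convergence is also known when the continuous problem is changed by a filter or a gradient penalty of fixed size; see Papadopoulos[12] and the survey there. For the scalar counterpart of our problem, Casado-Díaz[13] obtained second derivative estimates and drew consequences for the optimal design. A related scalar result is the uniqueness of the transport density[14].

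We answer both questions of Reference 5 for polygonal sheets with a positive lower thickness bound and a positive volume multiplier. The precise assumptions are (A1)–(A3) below. Non-uniqueness can occur only if the obstacle overlaps the undeformed sheet. Whenever the design is unique, two kinds of discretization converge strongly on suitably graded meshes. The first has no regularization, but passes a patch test for *every* constant stress, where Stokes theory tests only hydrostatic stress. The second uses the jump stabilization of Hughes and Franca[15].

The idea is as follows. The difference $q$ of two nearly optimal designs nearly solves $\operatorname{div}(q\sigma)=0$, where $\sigma$ is the optimal stress. Where $\sigma$ is uniaxial this is a transport equation, which does not see stripes along the principal direction. However, if the product of the residual and $\|\nabla q\|_{L^2}$ tends to zero, then the weak limit of $|q|$ solves the same equation. This is renormalization in the sense of DiPerna and Lions[16], a device also used in numerical compressible flow[17]. Testing with the displacement then forces the limit to vanish if the gap is nonnegative.

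On a mesh of size $\ell$, this argument needs an energy error $o(\ell)$. The main technical result is that this order is attained although the optimal design is only known to be bounded. Smoothing at scale $\varepsilon$ costs $O(\varepsilon^2)$, up to the boundary and the corners. Projection onto the mesh then costs $o(\ell^2/\varepsilon^2)+o(\ell)$.

### 1.3 Preview

Section 2 formulates the problems and states the results. Section 3 proves regularity of the optimal displacement, and Section 4 constructs comparison designs. Uniqueness and convergence are proved in Section 5, and the counterexample is given in Section 6. The Appendix contains the smoothing construction at the boundary.

## 2 FORMULATION OF THE PROBLEM AND MAIN RESULTS

### 2.1 The continuous problem

We make the following assumptions.

**(A1)** $\Omega\subset\mathbb R^2$ is a bounded, connected Lipschitz polygon. A finite set $Z$ of *vertices* divides $\partial\Omega$ into open straight sides, each belonging to one of $\Gamma_d$, $\Gamma_t$, $\Gamma_c$. The part $\Gamma_d$ is nonempty. Both neighbours of a side in $\Gamma_c$ belong to $\Gamma_t$. The part $\Gamma_c$ may be empty.

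**(A2)** The elasticity tensor $E$ is constant, symmetric and positive definite. The body force $f$ is in $L^2(\Omega)^2$. The traction $t$ is Lipschitz on each side of $\Gamma_t$, and the gap $g$ is $C^2$ on each closed side of $\Gamma_c$. The constants $h_{min},h_{max},V$ satisfy $0<h_{min}<V/|\Omega|<h_{max}$.

With $n$ the outward normal and $e(v)$ the symmetric gradient, put

$$W=\{v\in H^1(\Omega)^2\mid v=0\text{ on }\Gamma_d\},\qquad W^0=\{v\in W\mid v=0\text{ on }\Gamma_c\},$$

$$\mathcal U=\{v\in W\mid v\cdot n\le g\text{ on }\Gamma_c\},\qquad \mathcal H=\Big\{k\in L^\infty(\Omega)\ \Big|\ h_{min}\le k\le h_{max},\ \int_\Omega k=V\Big\},$$

$$a_k(v,z)=\int_\Omega k\,Ee(v):e(z),\qquad L(v)=\int_\Omega f\cdot v+\int_{\Gamma_t}t\cdot v,\qquad J_k(v)=\tfrac12a_k(v,v)-L(v).$$

An *optimal design* maximizes $\min_{\mathcal U}J_k$ over $k\in\mathcal H$. The saddle points of $J$ form a nonempty set $\{u\}\times\mathcal H^*$, where $\mathcal H^*$ is the set of optimal designs[3]. Let $J^*$ be the saddle value, $\sigma=Ee(u)$ and $w=\frac12\sigma:e(u)$.

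Every $h\in\mathcal H^*$ maximizes $\int hw$ over $\mathcal H$. Hence there is a multiplier $\kappa\ge0$, the same for all $h\in\mathcal H^*$, such that

$$h=h_{max}\ \text{ where } w>\kappa,\qquad h=h_{min}\ \text{ where } w<\kappa. \tag{1}$$

**(A3)** $\kappa>0$.

If $\kappa=0$, then $h\sigma=h_{max}\sigma$. In that case $u$ is the displacement of the sheet of full thickness, and its strain vanishes on a set of positive measure. So (A3) holds whenever the full sheet is strained almost everywhere. For constant $f$, analyticity shows that this is so unless the full sheet does not deform at all.

Fix any $h\in\mathcal H^*$ and put $N=h\sigma$. For $h_{min}\le k\le h_{max}$ define

$$D(k)=\int_\Omega(h-k)(w-\kappa)=\int_\Omega|h-k|\,|w-\kappa|,\qquad r_k(z)=a_k(u,z)-L(z).$$

Equilibrium means that $r_h(v-u)\ge0$ for all $v\in\mathcal U$. For $k\in\mathcal H$ and $z\in W$,

$$J_k(u+z)=J^*-D(k)+r_k(z)+\tfrac12a_k(z,z). \tag{2}$$

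We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $H^1$ norms. The signs $\lesssim$ and $\approx$ hide constants that are independent of the small parameters, the test functions and the boxes of Section 3. By Korn's inequality, $a_k(z,z)\approx\|z\|_1^2$ on $W$.

The truncated stress $\hat\sigma=\min\{1,\sqrt{\kappa/w}\}\,\sigma$ is a bounded Lipschitz function of $\sigma$, and $|\sigma-\hat\sigma|^2\lesssim|w-\kappa|$. For $k,k'$ within the bounds we therefore have

$$\|(k-k')(\sigma-\hat\sigma)\|^2\lesssim D(k)+D(k'). \tag{3}$$

### 2.2 The discretized problem

Let $\mathcal D_\ell$ be shape-regular, quasi-uniform triangulations of size $\ell$ whose nodes include $Z$. Partition $\Omega$ into *cells* $\Omega_i$, each an edge-connected union of a bounded number of triangles. Let $\mathcal P_\ell$ be the cellwise constant functions, and $\mathcal H_\ell=\mathcal H\cap\mathcal P_\ell$. With $[q]_F$ the jump across an interior edge $F$ of $\mathcal D_\ell$, put

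$$|q|_\ell^2=\ell^2\sum_F[q]_F^2 .$$

Let $R=\operatorname{dist}(\cdot,Z)$. The displacement mesh $\mathcal T_\ell$ is a shape-regular refinement of $\mathcal D_\ell$ satisfying, for a fixed $\beta\in(0,1)$,

$$\ell_T:=\operatorname{diam}T\lesssim\ell R_T^{1-\beta},\qquad R_T:=\max_TR,\qquad T\in\mathcal T_\ell. \tag{4}$$

This standard grading can be achieved with $O(\ell^{-2})$ triangles[18].

Let $W_\ell$ be any closed subspace of $W$ containing the fields of $W$ that are piecewise linear on $\mathcal T_\ell$. With $g_\ell$ the piecewise linear interpolant of $g$ on this mesh, put

$$\mathcal U_\ell=\{v\in W_\ell\mid v\cdot n\le g_\ell\text{ on }\Gamma_c\},\qquad\varphi_\ell(k)=\min_{\mathcal U_\ell}J_k .$$

For a fixed $\gamma\ge0$, the discrete problem is

$$(P_\ell)\qquad\max_{k\in\mathcal H_\ell}\ \big\{\varphi_\ell(k)-\gamma|k|_\ell^2\big\}.$$

For $\gamma=0$ and linear elements, it has the algebraic form treated in Reference 5.

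**Definition 2.1** (Patch test) *The discretization passes the patch test if there are $c,C>0$, independent of $\ell$, with the following property. For every $q\in\mathcal P_\ell$, interior edge $F$ and constant symmetric matrix $\tau$, there is a nonzero $z\in W_\ell\cap H^1_0(\Omega)^2$, supported within distance $C\ell$ of $F$, such that*

$$\int_\Omega q\,\tau:\nabla z\ \ge\ c\,|\tau|\,\ell\,|[q]_F|\,\|\nabla z\| .$$

**Proposition 2.1** (Triple junctions) *Suppose that every edge separating two cells lies on one of three segments $I_1,I_2,I_3$ which leave a common point and separate three cells pairwise. Suppose that each $I_i$ has an interior node touching only its two cells, and that the angles between the three lines are uniformly bounded away from zero. Then the patch test is passed.*

**Proof** Let $\phi_i$ be the hat function of $\mathcal D_\ell$ at the node on $I_i$, and let $n_i$ be a unit normal to $I_i$. For a constant vector $v$,

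$$\int_\Omega q\,\tau:\nabla(\phi_iv)=\pm[q]_{I_i}(\tau n_i\cdot v)\int_{I_i}\phi_i,$$

where $\int_{I_i}\phi_i\approx\ell$ and $\|\nabla\phi_i\|\approx1$. For $i\ne j$ we have $|\tau n_i|+|\tau n_j|\gtrsim|\tau|$, so at least two segments satisfy $|\tau n_i|\gtrsim|\tau|$. The three jumps sum to zero. Hence one of these two segments has $|[q]_{I_i}|\ge|[q]_F|/2$. ∎

Such meshes exist on every polygon. Take a shape-regular, quasi-uniform triangulation and use its barycentric dual cells, so that there is one thickness value per node. Let $\mathcal D_\ell$ be the barycentric subdivision, uniformly refined once. The three segments then lie on the medians of a triangle. The interior junctions of a honeycomb have the same geometry.

### 2.3 Main results

**Theorem 2.1** (Strong convergence) *Assume (A1)–(A3). There is $s>0$, depending only on $\Omega$, its boundary partition, $E$ and $h_{max}/h_{min}$, for which the following holds. Let $0<\beta\le s$, and suppose that the patch test is passed or that $\gamma>0$. Let $h_\ell\in\mathcal H_\ell$ attain the maximum in $(P_\ell)$ up to $o(\ell)$, and let $u_\ell$ minimize $J_{h_\ell}$ over $\mathcal U_\ell$. Then:*

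*(a) $|\varphi_\ell(h_\ell)-J^*|+\|u_\ell-u\|_1^2+|h_\ell|_\ell^2=o(\ell)$.*

*(b) If the optimal design $h$ is unique, then $h_\ell\to h$ in $L^1(\Omega)$, and hence in every Lebesgue space of finite exponent.*

Part (a) excludes checkerboards even without uniqueness. Only $o(\ell^{-1})$ of the roughly $\ell^{-2}$ edges can carry a jump above a fixed size.

**Theorem 2.2** (Uniqueness) *Assume (A1)–(A3). Then $\sigma\in W^{1,1}(\Omega)$, and with $\sigma_{nn}=n\cdot\sigma n$ any two optimal designs satisfy*

$$2\kappa\int_\Omega|h-h'|\le(h_{max}-h_{min})\int_{\Gamma_c}|\sigma_{nn}|\max\{-g,0\}.$$

*In particular, the optimal design is unique if $g\ge0$ or $\Gamma_c=\emptyset$.*

The sign condition cannot be dropped. On the unit square, let $E$ be the identity, $\Gamma_d=\{x=0\}$, $\Gamma_c=\{x=1\}$, $g=-1$ and $f=t=0$. Then $u=(-x,0)$, and every design in $\mathcal H$ that depends only on $y$ is optimal.

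**Theorem 2.3** (The LBB condition is not sufficient) *There is a problem satisfying (A1)–(A3), with a unique and affine optimal design $h$, and a sequence of discretizations as in Section 2.2 with $\gamma=0$, such that the following holds. The pairs $(W_\ell\cap H_0^1(\Omega)^2,\mathcal P_\ell)$ satisfy the Stokes inf-sup condition uniformly, but all exact solutions of $(P_\ell)$ satisfy $\|h_\ell-h\|_{L^1}\ge1/16$.*

Assumptions (A1)–(A3) are in force from now on.

## 3 REGULARITY OF THE DISPLACEMENT

### 3.1 Estimates at vertices and sides

**Lemma 3.1** (Decay at the vertices) *There is $s\in(0,1/4]$, with the dependence stated in Theorem 2.1, such that $\int_{\{R<\rho\}}|\nabla u|^2\lesssim\rho^{4s}$.*

**Proof** We use Widman's hole filling[19]. Let $I(\rho)$ be the integral of $|\nabla u|^2$ over the sector of small radius $\rho$ at a vertex. Let $A$ be the annular sector with radii $\rho$ and $2\rho$.

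Choose an adjacent side, in $\Gamma_d\cup\Gamma_c$ if possible, and let $c$ be the mean of $u$ over its part in $\overline A$. If this side is in $\Gamma_c$, subtract $2\rho\operatorname{Lip}(g)\,n$ from $c$. Then $c\cdot n\le g$ on the side within distance $2\rho$ of the vertex.

For a cutoff $\zeta$ between the two radii, $u-\zeta^2(u-c)\in\mathcal U$. With $v=\zeta(u-c)$, equilibrium gives

$$a_h(v,v)\le Ch_{max}\rho^{-2}\int_A|u-c|^2+L(\zeta v),\qquad |L(\zeta v)|\lesssim\rho\|\nabla v\|.$$

Apply Korn's inequality to $v$, which vanishes on the outer arc, and Poincaré's inequality on $A$. We obtain

$$I(\rho)\le C_0\big(I(2\rho)-I(\rho)\big)+C'\rho^2,$$

where $C_0$ has the stated dependence. Thus $I(\rho)\le\frac{C_0}{C_0+1}I(2\rho)+C'\rho^2$, and iteration proves the claim. ∎

Put $Q_\rho=(-\rho,\rho)\times(0,\rho)$. Take a Whitney covering of $\overline\Omega\setminus Z$ by *boxes* $B_j\subset\Omega$, with $R\approx R_j$ on $B_j$. After a rigid motion and division of lengths by $R_j$, a box is either the square $(-10,10)^2$ or the half-square $Q_{10}$ with its base on a side. Each dyadic range of $R_j$ contains boundedly many boxes, so $\sum_jR_j^\delta<\infty$ for every $\delta>0$. Choose the covering together with a partition of unity $\{\zeta_j\}$ which, in the local coordinates $(x,y)$, is uniformly smooth and supported in $(-1,1)^2$.

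In local coordinates we divide $u$ and $g$ by $R_j$ and multiply $f$ by $R_j$. Strains and stresses are unchanged, and $t,t',g',g''$ stay bounded. Let $K_j=1+\|\nabla u\|+\|f\|$, computed on the box in these coordinates. By Lemma 3.1,

$$R_jK_j\lesssim R_j^{2s}. \tag{5}$$

**Lemma 3.2** (Local estimates) *Let $K=K_j$. In a square, $\|\nabla^2u\|_{L^2((-8,8)^2)}\lesssim K$. In a half-square, for $0<\rho\le4$ and $0\le y\le8$,*

$$\|\partial_x\nabla u\|_{L^2(Q_8)}\lesssim K,\qquad\|\partial_y\nabla u\|_{L^2((-8,8)\times(\rho/2,2\rho))}\lesssim K\rho^{-3/8},\qquad\|\nabla u(\cdot,y)\|_{L^2(-8,8)}\lesssim K. \tag{6}$$

**Proof** Let $\delta_\alpha$ be the difference operator for a small shift $\alpha$ in one coordinate direction. A prime denotes the shifted value. By (1), $\delta_\alpha h\,\delta_\alpha w\ge0$. Therefore

$$M:=\delta_\alpha N:\delta_\alpha\nabla u=\tfrac12(h+h')\,E\delta_\alpha e(u):\delta_\alpha e(u)+\delta_\alpha h\,\delta_\alpha w\gtrsim|\delta_\alpha e(u)|^2 .$$

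For a cutoff $0\le\zeta\le1$ and $z=\delta_{-\alpha}(\zeta^2\delta_\alpha u)$,

$$\int\zeta^2M=r_h(z)+L(z)-\int\delta_\alpha N:(\delta_\alpha u\otimes\nabla\zeta^2). \tag{7}$$

*Tangential shifts.* Let $\zeta=1$ on $Q_9$. We have $r_h(z)=0$ unless the base lies in $\Gamma_c$. In that case $u-z/4$ is pointwise a convex combination of $u$ and its two translates, so it violates the constraint by at most $C\alpha^2$. Hence $u-z/4-C\alpha^2\tilde\zeta n\in\mathcal U$ for a larger cutoff $\tilde\zeta$, and $r_h(z)\le CK\alpha^2$.

Put $v=\zeta\delta_\alpha u$. In the last term of (7), move the difference off $N$. In the traction term, move it onto $t$. The last two terms are then $\lesssim K|\alpha|\,\|v\|_1$. Korn's inequality gives $\|v\|_1^2\lesssim\int\zeta^2M+K^2\alpha^2$. Thus $\|v\|_1\lesssim K|\alpha|$, which proves the first estimate on $Q_9$. In a square the argument applies in both directions.

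*Normal shifts.* Fix intervals $I\Subset I'\subset(-9,9)$. Let $\zeta=1$ on $I\times(\rho/2,2\rho)$, with support in $I'\times(\rho/4,17\rho/8)$ and $|\partial_x^i\partial_y^k\zeta|\lesssim\rho^{-k}$. Let $A$ be the $L^2$ norm of $\nabla u$ on $I'\times(\rho/8,9\rho/4)$. Denote the columns of $N$ by $N_1,N_2$.

Now $r_h(z)=0$. After moving the difference off $N_1$, the terms of (7) containing $f$ and $N_1$ are

$$\lesssim K|\alpha|\big(\|\zeta\delta_\alpha\partial_yu\|+|\alpha|A/\rho\big).$$

Since $\partial_yu$ is a linear function of $e(u)$ and $\partial_xu$, the tangential estimate gives $\|\zeta\delta_\alpha\partial_yu\|\lesssim(\int\zeta^2M)^{1/2}+K|\alpha|$.

In the term containing $N_2$, use equilibrium in the form

$$\delta_\alpha N_2=-\int_0^\alpha(\partial_xN_1+f)(x,y+\alpha')\,d\alpha' \tag{8}$$

and integrate by parts in $x$. By the tangential estimate, this term is $\lesssim\alpha^2KA/\rho$. Letting $\alpha\to0$, we get

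$$\|\partial_y\nabla u\|^2_{L^2(I\times(\rho/2,2\rho))}\lesssim K^2+KA/\rho. \tag{9}$$

First use (9) with $I=(-8.5,8.5)$ and $A\le K$. Summing over dyadic layers gives $\|\nabla u(\cdot,y)\|_{L^2(I)}\lesssim K\log(16/y)$. Next use (9) with $I=(-8,8)$ and $I'=(-8.5,8.5)$, for which we now know $A\lesssim K\rho^{1/4}$. This is the second estimate. It shows that the variation of $y\mapsto\nabla u(\cdot,y)\in L^2(-8,8)$ over $(\rho/2,2\rho)$ is $\lesssim K\rho^{1/8}$. Summation gives the third estimate. ∎

A similar loss in the normal direction is familiar in plasticity[20].

**Corollary 3.1** (Global regularity) *Let $\omega=(\operatorname{dist}(\cdot,\partial\Omega)/R)^{4/5}R^{2-2s}$. Then*

$$\int_\Omega\omega|\nabla^2u|^2<\infty,\qquad\int_{\partial\Omega}R^{1-2s}|\sigma|^2<\infty,$$

*and $u\in W^{2,1+\delta}(\Omega)^2$ for some $\delta>0$.*

**Proof** By (5) and (6), the support of $\zeta_j$ contributes $\lesssim R_j^{2-2s}K_j^2\lesssim R_j^{2s}$ to each integral. A power of $\omega^{-1}$ greater than one is integrable, so Hölder's inequality gives the last claim. ∎

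### 3.2 Contact conditions and self-stresses

**Lemma 3.3** (Boundary formula) *Let $k\in L^\infty(\Omega)$ and $c\in\{0,1\}$ satisfy $a_k(u,z)=cL(z)$ for all $z\in W^0$. Then there is a function $k_0$ on $\Gamma_c$, lying between the essential bounds of $k$, such that*

$$a_k(u,z)-cL(z)=\int_{\Gamma_c}k_0\,\sigma n\cdot z,\qquad\forall z\in W.$$

**Proof** The trace of $\sigma$ is in $L^{1+\delta}(\partial\Omega)$, so both sides are continuous on $W$. By density we may take $z$ smooth and zero near $Z$.

Let $\chi=(1-\operatorname{dist}(\cdot,\Gamma_c)/\rho)_+$. Since $z-\chi z\in W^0$, the left-hand side is unchanged when $z$ is replaced by $\chi z$. As $\rho\to0$ it therefore equals $\rho^{-1}\int_{\{\chi>0\}}k\,\sigma n\cdot z+o(1)$. Because $\sigma\in W^{1,1}$, we may replace $\sigma n\cdot z$ by its trace. Take for $k_0$ a weak\* limit of the averages of $k$ across the strips. ∎

Apply the lemma to $k=h$, for which $h_0\ge h_{min}>0$, and put $b=g-u\cdot n\ge0$. The inequality $r_h(v-u)\ge0$ then yields the Signorini conditions almost everywhere on $\Gamma_c$:

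$$\sigma n=\sigma_{nn}n,\qquad\sigma_{nn}\le0,\qquad\sigma_{nn}b=0. \tag{10}$$

With the contact force $p=-h_0\sigma_{nn}$, we have

$$r_h(z)=-\int_{\Gamma_c}p\,z\cdot n,\qquad 0\le p\lesssim|\sigma|,\qquad pb=0. \tag{11}$$

Define the space of self-stress densities

$$Y=\{q\in L^\infty(\Omega)\mid q=0\text{ where }w\ne\kappa,\quad a_q(u,z)=0\ \ \forall z\in W^0\}.$$

Differences of optimal designs lie in $Y$. Conversely, let $k\in\mathcal H\cap(h+Y)$. Then $D(k)=0$, and Lemma 3.3 with (10) gives $r_k(v-u)\ge0$ on $\mathcal U$. So (2) shows that

$$\mathcal H^*=\mathcal H\cap(h+Y). \tag{12}$$

**Lemma 3.4** (Uniaxial self-stresses) *Let $m\in Y$ be nonnegative and nonzero, with $\det\sigma=0$ almost everywhere on $A=\{m>0\}$. Then there is a bounded $\psi$ such that $\psi m\in Y\setminus\{0\}$ and $\int\psi m=0$.*

**Proof** On $A$, the stress $\sigma=\hat\sigma$ takes values on two smooth closed curves $\tau_\pm(\vartheta)=\pm c(\vartheta)\,\nu\otimes\nu$, where $c>0$ and $\nu=(\cos\vartheta,\sin\vartheta)$. Near any point of these curves, extend $\vartheta$ to a smooth function of the matrix. Let $\chi$ be a cutoff in matrix space supported in that neighbourhood.

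The field $m\hat\sigma$ is bounded. So the identity $\int m\hat\sigma:\nabla z=0$ extends to products of $W^{1,1}$ functions with Lipschitz fields in $W^0$. Take $z=\zeta\chi(\hat\sigma)\nu^\perp(\vartheta(\hat\sigma))$ with $\zeta\in C_c^\infty(\Omega)$. Since $\sigma\nu^\perp=0$ on $A$, we find $\nu\cdot\nabla\vartheta(\hat\sigma)=0$ almost everywhere on $A\cap\{\chi(\hat\sigma)\neq0\}$.

On this set $\hat\sigma=\tau_\pm(\vartheta(\hat\sigma))$, and Sobolev functions that agree on a set have equal gradients almost everywhere on it. Hence $(\nu\cdot\nabla)\hat\sigma=0$ almost everywhere on $A$.

Let $X$ be the position vector. Let $\psi$ be an entry of $\hat\sigma$ or the function $X^\perp\cdot\hat\sigma X^\perp$. In either case $\sigma\nabla\psi=0$ on $A$, and testing with $\psi z$ shows that $\psi m\in Y$.

If all these functions were constant on $A$, then $\nu\otimes\nu$ and $(\nu\cdot X^\perp)^2$ would be constant there. The set $A$ would lie in two lines, which is impossible. Choose a nonconstant $\psi$ and subtract its mean with respect to $m$. ∎

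## 4 CONSTRUCTION OF COMPARISON DESIGNS

### 4.1 Smooth designs

Let $\eta\ge0$ be an even mollifier supported in $(-1,1)$. In local coordinates, $S^x$ denotes convolution in $x$ with $\eta_\varepsilon$. Integrals over $\{y=0\}$ below are present only if the box has its base in $\Gamma_c$.

**Lemma 4.1** (Local smoothing) *There is $\varepsilon_0>0$ such that, in every box and for $0<\varepsilon\le\varepsilon_0$, there is an averaging operator $S$ with the following properties. Here $\zeta=\zeta_j$ and $K=K_j$.*

*(a)* $\displaystyle\Big|\int\zeta(Sh-h)\Big|+\int\zeta|Sh-h|\,|w-\kappa|+\int_{y=0}\zeta\,b\,S^xp\lesssim\varepsilon^2K^2.$

*(b) For $z\in W$, with the norm taken over the box,*

$$\Big|\int\zeta(Sh-h)\,\sigma:\nabla z+\int_{y=0}\zeta(S^xp-p)\,z\cdot n\Big|\lesssim\varepsilon K\|z\|_1 .$$

*(c) On $\operatorname{supp}\zeta$ we have $\varepsilon|\nabla Sh|\lesssim y^{-1/3}$ in a half-square and $\varepsilon|\nabla Sh|\lesssim1$ in a square. As $\varepsilon\to0$, $Sh\to h$ and $\varepsilon\nabla Sh\to0$ almost everywhere.*

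The proof is given in Appendix A.

**Proposition 4.1** (Smooth comparison designs) *For small $\varepsilon$ there are $k^\varepsilon\in\mathcal H\cap H^1(\Omega)$ and $p^\varepsilon\ge0$ on $\Gamma_c$ such that $k^\varepsilon\to h$ in $L^2$, $\varepsilon\|\nabla k^\varepsilon\|\to0$, and*

$$D(k^\varepsilon)+\int_{\Gamma_c}p^\varepsilon b\lesssim\varepsilon^2,\qquad\Big|r_{k^\varepsilon}(z)+\int_{\Gamma_c}p^\varepsilon z\cdot n\Big|\lesssim\varepsilon\|z\|_1\quad\forall z\in W,\qquad\int_{\Gamma_c}R^{1-2s}(p^\varepsilon)^2\lesssim1 .$$

**Proof** Put $\varepsilon_j=\varepsilon R_j^{-s}$, and call $B_j$ *large* if $\varepsilon_j\le\varepsilon_0$. In a large box let $k_j=Sh$ and $p_j=S^xp$, with parameter $\varepsilon_j$. In the other boxes let $k_j=h_{min}$ and $p_j=p$. Define $k=\sum\zeta_jk_j$ and $p^\varepsilon=\sum\zeta_jp_j$.

Return to the original coordinates. By (5), the quantities in Lemma 4.1(a) are $\lesssim\varepsilon_j^2R_j^2K_j^2\lesssim\varepsilon^2R_j^{2s}$. The quantity in (b) is

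$$\lesssim\varepsilon_jR_jK_j\big(\|\nabla z\|_{L^2(B_j)}+R_j^{-1}\|z\|_{L^2(B_j)}\big)\lesssim\varepsilon R_j^{s/2}\|z\|_1,$$

where we used $H^1(\Omega)\subset L^{4/s}(\Omega)$. The same bounds hold in the other boxes, since there $\int_{B_j}(1+w)\lesssim R_j^{4s}\lesssim\varepsilon^2R_j^{2s}$.

Summation and (11) give the first two estimates for $k$, and also $\int k=V+O(\varepsilon^2)$. The third estimate follows from (11) and Corollary 3.1.

The function $k-h_{min}$ is a sum over large boxes only, and in these $\varepsilon\lesssim R_j^s$. By (c),

$$\varepsilon\big|\nabla\big(\zeta_j(k_j-h_{min})\big)\big|\lesssim R_j^{s-1}y^{-1/3},$$

where $y$ is the local coordinate and the last factor is omitted in squares. This majorant has $L^2$ norm $\lesssim R_j^s$ on $B_j$, which is summable. Dominated convergence gives $\varepsilon\|\nabla k\|\to0$ and $k\to h$.

Finally, restore the volume by a convex combination with the constant $h_{min}$ or $h_{max}$, of weight $O(\varepsilon^2)$. This preserves all the estimates. ∎

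### 4.2 Piecewise constant designs

We shall repeatedly use the following fact. Let $\Phi\in L^1(\mathbb R^2)$, and let $\{G_i\}$ be $O(\ell^{-2})$ sets of area $O(\ell^2)$ with bounded overlap. Then

$$\sum_i\min\Big\{\ell^2,\Big(\int_{G_i}|\Phi|\Big)^2\Big\}=o(\ell). \tag{13}$$

Indeed, splitting $|\Phi|$ at a height $\Lambda$ bounds the sum by $C\Lambda^2\ell^2+C\ell\int_{\{|\Phi|>\Lambda\}}|\Phi|$, and $\Lambda$ is arbitrary.

**Proposition 4.2** (Discrete comparison designs) *There are $k_\ell\in\mathcal H_\ell$ and $p_\ell\ge0$ such that $k_\ell\to h$ in $L^2$, $\int_{\Gamma_c}R^{1-2s}p_\ell^2\lesssim1$, and*

$$D(k_\ell)+|k_\ell|_\ell^2+\int_{\Gamma_c}p_\ell b=o(\ell),\qquad\Big|r_{k_\ell}(z)+\int_{\Gamma_c}p_\ell\,z\cdot n\Big|\le o(\sqrt\ell)\,\|z\|_1\quad\forall z\in W. \tag{14}$$

**Proof** Let $\mu_\ell=\ell+\sup_{\varepsilon\le\sqrt\ell}\varepsilon\|\nabla k^\varepsilon\|$, which tends to zero. Take $\varepsilon^2=\ell\mu_\ell$, $k=k^\varepsilon$ and $p_\ell=p^\varepsilon$. Then $\varepsilon^2+\ell^2\|\nabla k\|^2=o(\ell)$.

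Let $P$ denote averaging over cells, and write $w=|\sigma|_*^2$ for the appropriate Euclidean norm $|\cdot|_*$. Put $e_i=\min\{\ell^2,(\int_{\Omega_i}|\nabla\sigma|)^2\}$, so that $\sum e_i=o(\ell)$ by (13). The Sobolev–Poincaré inequality gives

$$\int_{\Omega_i}|\sigma-P\sigma|^2\lesssim\Big(\int_{\Omega_i}|\nabla\sigma|\Big)^2.$$

Let $D_i$ be the part of $D$ coming from $\Omega_i$.

*If $Pw>8\kappa$ on $\Omega_i$, set $k_\ell=h_{max}$ there.* We claim that $|\Omega_i\cap\{w\le2\kappa\}|\lesssim e_i$. If $P|\sigma-P\sigma|_*^2\ge\kappa$, then $e_i\approx\ell^2$ and the claim is clear. Otherwise $|P\sigma|_*^2>7\kappa$, so $|\sigma-P\sigma|_*^2\ge\kappa$ where $w\le2\kappa$, and Chebyshev's inequality applies. By (1) it follows that

$$D_i(k_\ell)+\int_{\Omega_i}|k_\ell-k|\lesssim e_i+D_i(k).$$

*On the remaining cells set $k_\ell=Pk$.* There $|P\sigma|\lesssim1$ and $\int_{\Omega_i}|\sigma-P\sigma|^2\lesssim e_i$. Hence

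$$D_i(k_\ell)-D_i(k)=\int_{\Omega_i}(k-Pk)\big(w-|P\sigma|_*^2\big)\lesssim\int_{\Omega_i}|k-Pk|^2+e_i .$$

Summing over the cells gives $D(k_\ell)+\|k_\ell-k\|^2+|\int k_\ell-V|=o(\ell)$. Restore the volume as before.

Poincaré's inequality on pairs of triangles gives $|k_\ell|_\ell^2\lesssim\|k_\ell-k\|^2+\ell^2\|\nabla k\|^2=o(\ell)$. By (3), $\|(k_\ell-k)\sigma\|^2=o(\ell)$, so the residual estimate follows from Proposition 4.1. ∎

## 5 CONVERGENCE OF THE DESIGNS

### 5.1 Renormalization and uniqueness

**Lemma 5.1** (Renormalization) *Let $q_i\in H^1(\Omega)$ be uniformly bounded, and suppose that*

$$\Big|\int_\Omega q_i\hat\sigma:\nabla z\Big|\le\epsilon_i\|z\|_1\quad\forall z\in W^0,\qquad\epsilon_i(1+\|\nabla q_i\|)\to0 .$$

*If $|q_i|\to m$ weakly\*, then $\int m\hat\sigma:\nabla z=0$ for all $z\in W^0$.*

**Proof** For $\delta>0$ let $\Theta(q)=q/\sqrt{q^2+\delta^2}$ and $\Psi(q)=\delta-\delta^2/\sqrt{q^2+\delta^2}$. Then

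$$\Psi'=q\Theta',\qquad0\le\Psi\le\delta,\qquad0\le\Theta'\le1/\delta,\qquad\big||q|-q\Theta(q)\big|\le\delta .$$

For Lipschitz $z\in W^0$, test with $\Theta(q_i)z$. As $i\to\infty$ we obtain

$$\int q_i\Theta(q_i)\,\hat\sigma:\nabla z+\int(\hat\sigma z)\cdot\nabla\Psi(q_i)\to0 .$$

Since $\hat\sigma z\in W^{1,1}(\Omega)$, integration by parts bounds the second integral by $C\delta\|\hat\sigma z\|_{W^{1,1}}$. Thus $|\int m\hat\sigma:\nabla z|\le C(z)\delta$. Let $\delta\to0$ and use the density of Lipschitz fields in $W^0$. ∎

**Proof of Theorem 2.2** The regularity is Corollary 3.1. Apply Proposition 4.1 to $h$ and to $h'$; the functional $D$ is the same for both. By (3), the differences of the two smoothed designs satisfy the hypotheses of Lemma 5.1. Hence $m=|h-h'|\in Y$. Lemma 3.3 with $z=u$, together with (10), gives

$$2\kappa\int_\Omega m=a_m(u,u)=\int_{\Gamma_c}m_0\,\sigma_{nn}\,g,\qquad0\le m_0\le h_{max}-h_{min}.$$

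Since $\sigma_{nn}\le0$, the inequality follows. ∎

### 5.2 The discrete estimates

Put $\|z\|_{(\ell)}=\|\nabla z\|+\ell^{-1}\|z\|$. Let $Iu\in\mathcal U_\ell$ be the piecewise linear interpolant of $u$ on $\mathcal T_\ell$, and let $d=Iu-u$.

**Lemma 5.2** (Interpolation) *If $\beta\le s$, then $\|d\|_{(\ell)}\lesssim\ell^{3/5}$ and $|r_{k_\ell}(d)|=o(\ell)$.*

**Proof** In two dimensions $W^{2,1}$ embeds in $C^0\cap H^1$. Scaling and the Cauchy–Schwarz inequality give

$$\|d\|^2_{L^\infty(T)}+\|\nabla d\|^2_{L^2(T)}\lesssim\Big(\int_T|\nabla^2u|\Big)^2\le\int_T\omega^{-1}\int_T\omega|\nabla^2u|^2 .$$

Treating the cases $R_T\ge2\ell_T$ and $R_T<2\ell_T$ separately, and using (4), we find

$$\int_T\omega^{-1}\lesssim(\ell_T/R_T)^{6/5}R_T^{2s}\lesssim\ell^{6/5},\qquad\int_{T\cap\partial\Omega}R^{2s-1}\lesssim\ell_TR_T^{2s-1}\lesssim\ell .$$

The first bound and Corollary 3.1 give $\sum_T\|d\|_{L^\infty(T)}^2+\|d\|_{(\ell)}^2\lesssim\ell^{6/5}$. The second gives $\sum_T(\int_{T\cap\Gamma_c}p_\ell)^2\lesssim\ell$. Hence $\int_{\Gamma_c}p_\ell|d|\lesssim\ell^{11/10}$, and (14) completes the proof. ∎

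**Lemma 5.3** (Integration by parts) *For $q\in\mathcal P_\ell$ with $|q|\le h_{max}$, and $z\in W$,*

$$\Big|\int_\Omega q\hat\sigma:\nabla z\Big|\lesssim\big(|q|_\ell+\sqrt\ell\big)\|z\|_{(\ell)} .$$

**Proof** Let $\bar\sigma$ be the average of $\hat\sigma$ on each triangle of $\mathcal D_\ell$. The Sobolev–Poincaré inequality and (13) give $\|\hat\sigma-\bar\sigma\|^2+\ell^2\sum_F|[\bar\sigma]_F|^2\lesssim\ell$. So we may replace $\hat\sigma$ by $\bar\sigma$ and integrate by parts on each triangle.

By the trace inequality, the edge terms are $\lesssim(\ell^2\sum|[q\bar\sigma]|^2)^{1/2}\|z\|_{(\ell)}$. Here the sum includes the $O(\ell^{-1})$ boundary edges, on which the jump means the value. The quantity in parentheses is $\lesssim|q|_\ell^2+\ell$. ∎

**Proof of Theorem 2.1(a)** Put

$$q=h_\ell-k_\ell,\qquad\Delta=D(h_\ell),\qquad\varrho=\sup\{r_{h_\ell}(z)\mid z\in W_\ell\cap W^0,\ \|z\|_1\le1\}.$$

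*Lower bound.* For $v\in\mathcal U_\ell$ we have $(v-u)\cdot n\le b+C\ell^2$ on $\Gamma_c$. Also $\int p_\ell\lesssim1$. So (2), (14) and Korn's inequality give $\varphi_\ell(k_\ell)\ge J^*-o(\ell)$. Near-optimality of $h_\ell$ then yields

$$\varphi_\ell(h_\ell)-\gamma|h_\ell|_\ell^2\ge J^*-o(\ell). \tag{15}$$

*Upper bound.* Insert $Iu+z$, with $z\in W_\ell\cap W^0$, into (2) and minimize over $z$. For some $c>0$ this gives

$$\varphi_\ell(h_\ell)\le J^*-\Delta-c\varrho^2+r_{h_\ell}(d)+o(\ell).$$

By (3) and Lemmata 5.2 and 5.3,

$$|r_{h_\ell}(d)|\le|r_{k_\ell}(d)|+\Big|\int q\sigma:\nabla d\Big|\le o(\ell)+C\ell^{3/5}\big(|q|_\ell+\sqrt\Delta\big). \tag{16}$$

Combining these with (15), we obtain

$$\Delta+\varrho^2+\gamma|h_\ell|_\ell^2\lesssim o(\ell)+\ell^{3/5}\big(|q|_\ell+\sqrt\Delta\big). \tag{17}$$

From (3) and (14) we also have

$$\Big|\int q\hat\sigma:\nabla z\Big|\lesssim\big(\varrho+\sqrt\Delta+o(\sqrt\ell)\big)\|z\|_1,\qquad\forall z\in W_\ell\cap W^0. \tag{18}$$

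*Control of the jumps.* We claim that

$$|q|_\ell^2\lesssim\Delta+\varrho^2+\gamma|h_\ell|^2_\ell+o(\ell). \tag{19}$$

For $\gamma>0$ this follows from (14). Suppose instead that the patch test is passed.

Extend $\hat\sigma$ to a bounded function in $W^{1,1}(\mathbb R^2)$. For each edge $F$, let $G_F$ be a disc of radius $O(\ell)$ containing its two triangles and the support in Definition 2.1. Let $\tau_F$ be the mean of $\hat\sigma$ on $G_F$. By (13),

$$\sum_F\int_{G_F}|\hat\sigma-\tau_F|^2=o(\ell).$$

Choose $c_0>0$ so that $|\hat\sigma|<2c_0$ implies $w<\kappa/2$.

If $|\tau_F|<c_0$, then at each point of the two triangles either $|\hat\sigma-\tau_F|\ge c_0$ or $w<\kappa/2$. Thus $q^2\lesssim|\hat\sigma-\tau_F|^2+|q|\,|w-\kappa|$ there. These edges contribute $\lesssim\Delta+o(\ell)$ to $|q|_\ell^2$.

Let $\Sigma^2$ be the contribution of the other edges. For each of them take $z_F$ from the patch test with $\tau=\tau_F$, scaled so that $\|\nabla z_F\|=\ell|[q]_F|$. The sum $z=\sum z_F$ has $\|z\|_1\lesssim\Sigma$, and

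$$\Sigma^2\lesssim\sum_F\int q\,\tau_F:\nabla z_F\le\int q\hat\sigma:\nabla z+o(\sqrt\ell)\,\Sigma .$$

Now (18) proves (19).

*Conclusion.* Inequalities (17) and (19), with Young's inequality, give

$$\Delta+\varrho^2+|q|_\ell^2=o(\ell). \tag{20}$$

In particular $|h_\ell|_\ell^2=o(\ell)$. By (2), (15) and (16),

$$J^*-o(\ell)\le\varphi_\ell(h_\ell)\le J_{h_\ell}(Iu)\le J^*+o(\ell).$$

Finally, $\|Iu-u_\ell\|_1^2\lesssim J_{h_\ell}(Iu)-\varphi_\ell(h_\ell)=o(\ell)$, and Lemma 5.2 bounds $Iu-u$. ∎

### 5.3 Strong convergence

**Proof of Theorem 2.1(b)** Write $q_\ell=h_\ell-k_\ell$. Let $\tilde q_\ell$ be the continuous piecewise linear function on $\mathcal D_\ell$ whose nodal values are the averages of the adjacent values of $q_\ell$. It is uniformly bounded, and by (20)

$$\|\tilde q_\ell-q_\ell\|+\ell\|\nabla\tilde q_\ell\|\lesssim|q_\ell|_\ell=o(\sqrt\ell).$$

For $z\in W^0$, the Scott–Zhang interpolant[21] $z_\ell\in W_\ell\cap W^0$ on $\mathcal D_\ell$ satisfies $\|z_\ell\|_1+\|z-z_\ell\|_{(\ell)}\lesssim\|z\|_1$. Apply (18) to $z_\ell$ and Lemma 5.3 to $z-z_\ell$. We get

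$$\Big|\int q_\ell\hat\sigma:\nabla z\Big|+\Big|\int\tilde q_\ell\hat\sigma:\nabla z\Big|\lesssim\sqrt\ell\,\|z\|_1,\qquad\forall z\in W^0. \tag{21}$$

Since $\sqrt\ell\,\|\nabla\tilde q_\ell\|\to0$, Lemma 5.1 applies.

From any subsequence, extract a further one along which $|h_\ell-h|\to m$ and $h_\ell-h\to q_\infty$ weakly\*. It suffices to show that $m=0$. The functions $h_\ell-h$, $q_\ell$ and $\tilde q_\ell$ differ by terms tending to zero in $L^2$. Also $\int m|w-\kappa|=\lim D(h_\ell)=0$. Hence $m\in Y$ by Lemma 5.1, and $q_\infty\in Y$ by (21).

By (12) the design $h+q_\infty$ is optimal, so uniqueness gives $q_\infty=0$. The positive and negative parts of $h_\ell-h$ therefore both tend weakly\* to $m/2$. It follows that

$$h_{min}\le h\pm m/2\le h_{max}. \tag{22}$$

We next show that $m$ vanishes where the stress is biaxial. Let $v_\ell$ be the gradient of the Newtonian potential of $q_\ell$, so that $\operatorname{div}v_\ell=q_\ell$. Then $v_\ell\to0$ weakly in $H^1(\Omega)^2$ and strongly in $L^2(\Omega)^2$. For a smooth, compactly supported matrix field $B$, use $z=Bv_\ell$ in (21). This gives

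$$\int q_\ell\,(B^T\hat\sigma):\nabla v_\ell\to0 .$$

As $q_\ell\nabla v_\ell$ is bounded in $L^2$, the same holds for all $B\in L^2$. Take $B=\hat\sigma^{-1}$ on $\{|\det\hat\sigma|>\delta\}$ and $B=0$ elsewhere. Then $q_\ell\to0$ in $L^2$ on this set, for every $\delta>0$. Thus $\det\sigma=0$ almost everywhere on $\{m>0\}$.

If $m\ne0$, take $\psi$ from Lemma 3.4, scaled so that $|\psi|\le1/2$. By (22) and (12), $h+\psi m$ is a second optimal design. This contradiction proves that $m=0$. ∎

## 6 A STABLE ELEMENT WITH PERSISTENT STRIPES

**Proof of Theorem 2.3** Let $\Omega=(0,1)^2$, let $E$ be the identity, and let $\Gamma_d=\{x=0\}$ and $\Gamma_c=\emptyset$. Take $f=(1,0)$, with $t=(1,0)$ on $\{x=1\}$ and $t=0$ elsewhere. Let $h_{min}=1/2$, $h_{max}=4$ and $V=3/2$. Then $u=(x,0)$ and $h=2-x$ form a saddle point, with $w=\kappa=1/2$. The design is unique by Theorem 2.2.

Fix an integer $A$, and let $1/\ell$ run through the multiples of $2A$. Divide $\Omega$ into rows of height $\ell$. The cells are $A\ell\times\ell$ rectangles in the odd rows and $\ell\times\ell$ squares in the even rows. Let $\mathcal D_\ell$ consist of squares of side $\ell/2$ cut along a diagonal, and let $W_\ell$ be any space allowed in Section 2.2.

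Every side of every square of the $\ell$-grid has a node at its midpoint. The usual Fortin construction[9] therefore gives a uniform inf-sup constant for piecewise constants on these squares, and hence for their subspace $\mathcal P_\ell$.

All constants below are independent of $A$. Since $u\in W_\ell$ and $D=0$, (2) gives for $k\in\mathcal H_\ell$

$$J^*-\varphi_\ell(k)\approx\varrho(k)^2,\qquad\varrho(k)=\sup_{z\in W_\ell,\ \|z\|_1\le1}r_k(z),\qquad r_k(z)=\int(k-h)\,\partial_xz_1 .$$

Let $k\in\mathcal H_\ell$ equal $1$ in the odd rows and the cell averages of $3-2x$ in the even rows. Then $k-h=\varsigma(y)(1-x)+O(\ell)$, where $\varsigma=-1$ in odd rows and $\varsigma=1$ in even rows. The primitive of $\varsigma$ is bounded by $\ell$ and vanishes at $0$ and $1$. Integrating by parts in $x$ and then in $y$, we find

$$\Big|\int\varsigma(y)(1-x)\,\partial_xz_1\Big|=\Big|\int\varsigma(y)z_1\Big|\le\ell\|z\|_1 .$$

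Thus $\varrho(k)\lesssim\ell$. Consequently $\varrho(h_\ell)\lesssim\ell$ for every solution $h_\ell$ of $(P_\ell)$.

For each vertical cell interface $F$, let $j_F$ be the left value of $h_\ell$ minus the right value, and let $\phi_F$ be the hat function at its midpoint. Put $\Sigma^2=\sum j_F^2$ and $z=(\sum j_F\phi_F,0)$. Then $\|z\|_1\lesssim\Sigma$, and

$$r_{h_\ell}(z)=\int h_\ell\,\partial_xz_1-\int z_1=\tfrac12\ell\Sigma^2-O(\ell\Sigma).$$

Hence $\Sigma\lesssim1$.

There are $1/(2\ell)$ odd rows, each with fewer than $1/(A\ell)$ interfaces. By the Cauchy–Schwarz inequality, the oscillation of $h_\ell$ along an odd row is on average $\lesssim A^{-1/2}$. Fix $A$ so that this average is at most $1/8$.

For every constant $c$ we have $\int_0^1|2-x-c|\,dx\ge1/4$. The odd rows therefore contribute at least $\frac12(\frac14-\frac18)=\frac1{16}$ to $\|h_\ell-h\|_{L^1}$. ∎

The horizontal interfaces in this example carry no traction, so the optimizer can move material cheaply into the better resolved rows. Triple junctions prevent this.

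## 7 CONCLUSIONS

Under (A1)–(A3), the optimal thickness is unique unless contact pressure acts where the initial gap is negative. When it is unique, piecewise constant designs converge to it strongly, provided that the displacement mesh is suitably graded and the jumps are controlled by the patch test or by a mesh-scale penalty. Linear displacement elements suffice. The analogy with Stokes flow is incomplete, since an inf-sup stable element can retain stripes in a uniaxial region.

The lower thickness bound may be arbitrarily small, but our proof does not cover $h_{min}=0$, which Reference 5 allows. Curved boundaries, three-dimensional bodies and rates of convergence for the designs are also not treated.

## Appendix

## A SMOOTHING UP TO THE BOUNDARY

We prove Lemma 4.1 in a half-square. In a square, take for $S$ the mollification in both variables at scale $\varepsilon$. The argument below then applies with $S^x$ replaced by $S$, with $S^y$ the identity, and with no boundary terms.

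**Step 1: the operator.** Let $\rho$ run through the integer powers of two. Choose a smooth $\chi\ge0$, supported in $(1/2,2)$, such that the functions $\chi_\rho(y)=\chi(y/\rho)$ satisfy $\sum\chi_\rho^2=1$. For a constant $C_1\ge64$, put

$$\lambda_\rho=\varepsilon\rho^{1/3},\qquad\theta_\rho=\min\{1,C_1\lambda_\rho^2/\rho^2\},\qquad S'_\rho(y,y')=(1-\theta_\rho)\chi_\rho(y)\chi_\rho(y')\,\eta_{\lambda_\rho}(y-y').$$

The mass missing from these kernels is

$$\theta(y)=1-\sum_\rho\int S'_\rho(y,y')\,dy'=\sum_\rho\theta_\rho\chi_\rho^2-\sum_\rho(1-\theta_\rho)\chi_\rho\,(\eta_{\lambda_\rho}*\chi_\rho-\chi_\rho).$$

Since $\eta$ is even, the last sum is at most $(C/C_1)\sum\theta_\rho\chi_\rho$ in modulus. Fix $C_1$ so large that $\theta\approx\theta_\rho$ on $\operatorname{supp}\chi_\rho$. There we also have $|\theta'|\lesssim\theta_\rho/\rho$.

Let $\rho_0$ be the largest $\rho$ with $\theta_\rho=1$, and take $\varepsilon_0$ so small that $\rho_0\le1/2$. From now on $\rho\ge\rho_0$, so that $\lambda_\rho\lesssim\rho$ and $\theta_\rho\approx\lambda_\rho^2/\rho^2$. Put $\pi_\rho=\theta\chi_\rho^2$ for $\rho>\rho_0$, and $\pi_{\rho_0}=\theta\sum_{\rho'\le\rho_0}\chi_{\rho'}^2$. Define

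$$S''_\rho(y,y')=\frac{\pi_\rho(y)\pi_\rho(y')}{\int\pi_\rho},\qquad S^y=\sum_{\rho\ge\rho_0}(S'_\rho+S''_\rho),\qquad S=S^xS^y .$$

The kernels of $S^y$ and $S$ are nonnegative, symmetric and of unit mass. Moreover $S''_\rho$ is supported in $[0,2\rho]^2$, where $S''_\rho\lesssim\lambda_\rho^2/\rho^3$.

Differentiating the kernels gives $|\nabla Sh|\lesssim\varepsilon^{-1}y^{-1/3}$ on $Q_1$. At a Lebesgue point $X$, replace $h$ by $h-h(X)$. The terms $S''_\rho$ then contribute $O(\varepsilon^2)$ to $Sh$ and to $\varepsilon\nabla Sh$ at $X$. The terms $S'_\rho$ contribute at most a fixed multiple of the mean of $|h-h(X)|$ over a disc of radius $O(\varepsilon)$. This proves (c).

By Taylor's formula for the first estimate, and Jensen's and Poincaré's inequalities for the second,

$$|S\xi-\xi|\lesssim\varepsilon^2y^{-1/3},\qquad\|Sv-v\|\lesssim\varepsilon\|\nabla v\|. \tag{23}$$

Here $\xi$ is a uniformly smooth cutoff vanishing outside $Q_3$, so that $S\xi$ vanishes outside $Q_8$, and $v\in H^1$ vanishes outside $Q_1$. By symmetry, $\int\zeta(Sh-h)=\int h(S\zeta-\zeta)=O(\varepsilon^2)$. This bounds the first term in (a).

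**Step 2: a bilinear estimate.** Fix a cutoff $\xi\ge0$ equal to one on $Q_2$ and vanishing outside $Q_3$. The field $\tilde N=\xi N$ satisfies $\operatorname{div}\tilde N=-\tilde f$ with $\|\tilde f\|\lesssim K$. By (6), $\sup_y\|\tilde N(\cdot,y)\|\lesssim K$. With $\delta$ the difference between the values at heights $y'$ and $y$, put

$$\mathcal B(v)=\int\tilde N:(\nabla v-S^y\nabla v)=\frac12\iiint S^y(y,y')\,\delta\tilde N:\delta\nabla v\;dx\,dy\,dy' .$$

Only $\rho\le4$ contribute. Let $\|\cdot\|_\rho$ be the $L^2$ norm on $(-3,3)\times(0,2\rho)$.

For $S'_\rho$, fix $\alpha=y'-y$ with $|\alpha|\le\lambda_\rho$, and put $\phi(y)=\chi_\rho(y)\chi_\rho(y+\alpha)$. Equilibrium gives

$$\int\phi\,\delta_\alpha\tilde N:\delta_\alpha\nabla v=\int\tilde f\cdot\delta_{-\alpha}(\phi\,\delta_\alpha v)-\int\phi'\,\delta_\alpha\tilde N_2\cdot\delta_\alpha v .$$

In the last term use (8) for $\tilde N$ and integrate by parts in $x$. The expression is bounded by a constant times

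$$K\Big(\lambda_\rho\|\phi\,\delta_\alpha\partial_yv\|_\rho+\lambda_\rho^2\rho^{-1}\|\partial_yv\|_\rho+\lambda_\rho^2\rho^{-1/2}\|\partial_x\partial_yv\|_\rho\Big). \tag{24}$$

For $S''_\rho$, take $y,y'\in(0,2\rho)$. The first columns give

$$\Big|\int\delta\tilde N_1\cdot\delta\partial_xv\,dx\Big|\lesssim K\rho^{1/2}\|\partial_x\partial_yv\|_\rho .$$

For the second columns, (8) gives

$$\Big|\int\delta\tilde N_2\cdot\delta\partial_yv\,dx\Big|\lesssim K\rho\,\|\delta\partial_x\partial_yv\|_{L^2(dx)}+K\rho^{1/2}\|\delta\partial_yv\|_{L^2(dx)} .$$

Integration against $S''_\rho\lesssim\lambda_\rho^2/\rho^3$ gives the last two terms of (24) again.

We use (24) for two choices of $v$. If $v=S^xu$, then (6) bounds it by $CK^2\lambda_\rho^2\rho^{-1/2}=C\varepsilon^2K^2\rho^{1/6}$. If $v=S^x(\zeta z)$, then $\|\nabla v\|+\varepsilon\|\partial_x\nabla v\|\lesssim\|z\|_1$, and (24) is $\lesssim\varepsilon K\rho^{1/6}\|z\|_1$. Summing over $\rho$, we obtain

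$$|\mathcal B(S^xu)|\lesssim\varepsilon^2K^2,\qquad|\mathcal B(S^x(\zeta z))|\lesssim\varepsilon K\|z\|_1 . \tag{25}$$

**Step 3: proof of (a).** Put $G=h(w-\kappa)$ and $e=e(u)$. Unprimed quantities are evaluated at $X$ and primed ones at $X'$. By (1),

$$N':(e'-e)=\tfrac12h'E(e'-e):(e'-e)+|h-h'|\,|w-\kappa|+G'-G .$$

Integrate against $\xi(X')S(X,X')$. The last two terms give $\int G(\xi-S\xi)$, which is $O(\varepsilon^2K^2)$ by (23) and (6). The left-hand side gives

$$\int\xi N:\nabla(u-S^xu)+\mathcal B(S^xu).$$

To evaluate the first integral, use (11) with the test function $\xi(u-S^xu)$. By (6), $\|u-S^xu\|_{L^2(Q_3)}\lesssim\varepsilon^2K$, so the terms containing $f$ and $\nabla\xi$ are $O(\varepsilon^2K^2)$. Since $\eta$ is even, the traction term is

$$\lesssim\varepsilon^2\|\partial_x(\xi t)\|_{L^2(dx)}\,\|\partial_xu(\cdot,0)\|_{L^2(-8,8)}\lesssim\varepsilon^2K.$$

On a contact side, $(u-S^xu)\cdot n=S^xb-b+O(\varepsilon^2)$ and $pb=0$. The first integral therefore equals $-\int_{y=0}\xi\,p\,S^xb+O(\varepsilon^2K^2)$. With (25), we conclude that

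$$\iint\xi(X')S(X,X')\big(|\sigma-\sigma'|^2+|h-h'|\,|w-\kappa|\big)+\int_{y=0}\xi\,p\,S^xb\lesssim\varepsilon^2K^2 . \tag{26}$$

If $X\in Q_1$ and $S(X,X')\ne0$, then $\xi(X')=1$. So (26) and the symmetry of $S^x$ give the remaining terms in (a).

**Step 4: proof of (b).** By (26) and Jensen's inequality, $\|(Sh)\sigma-SN\|_{L^2(Q_1)}\lesssim\varepsilon K$. It therefore suffices to consider

$$\int\zeta(SN-N):\nabla z=\int\tilde N:(S-\mathrm{Id})\big(\nabla(\zeta z)-z\otimes\nabla\zeta\big).$$

The part containing $z\otimes\nabla\zeta$ is $O(\varepsilon K\|z\|_1)$ by (23). The other part equals

$$\int N:\nabla\big(S^x(\zeta z)-\zeta z\big)-\mathcal B(S^x(\zeta z)).$$

The last term is controlled by (25). By (11), the first term is

$$L\big(S^x(\zeta z)-\zeta z\big)-\int_{y=0}\zeta(S^xp-p)\,z\cdot n .$$

The load term is $O(\varepsilon K\|z\|_1)$, since $\|f\|\le K$ and $|S^xt-t|\lesssim\varepsilon$. This proves (b). ∎
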